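# The Most Robust Linear Explanation: Optimal Perturbations for SmoothGrad and LIME

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal et al. (2021) showed that, under Gaussian perturbations, SmoothGrad and a continuous variant of LIME (C-LIME) converge to the same explanation. This explanation is linear in the model, recovers linear models, and is Lipschitz in the input. We ask how small the Lipschitz constant of such an explanation can be, and we determine it exactly in every dimension $d$. For 1-Lipschitz models and linear methods that inspect the model within distance $r$, the optimum is $\lambda_d/r$, where $\lambda_d\sim\sqrt{2d/\pi}$ is the projection constant of Euclidean space. C-LIME on a sphere attains it, as does SmoothGrad on a ball. The uniform distribution on a ball is also the unique most robust SmoothGrad distribution under any moment constraint. We then compute the expectation of C-LIME at finite sample size, for both spherical and Gaussian perturbations. Finally, we show that the two families separate in other norms: in $\ell_1$, C-LIME can be $d/2$ times more robust than every version of SmoothGrad.

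## 1 Introduction

A local explanation is hard to trust if a small change in the input changes it drastically. Two widely used techniques average the behavior of the model over a neighborhood. SmoothGrad (Smilkov et al., 2017) averages gradients, and LIME (Ribeiro et al., 2016) fits a linear surrogate to predictions.

Agarwal et al. (2021) connected these techniques. With Gaussian perturbations, SmoothGrad and C-LIME have the same large sample limit, which satisfies robustness, linearity and proportionality. Their analysis takes the Gaussian as given. It does not say whether another distribution, or another method with the same properties, would be more robust at the same level of locality. The literature on randomized smoothing gives constants for particular distributions, and lower bounds of the right order up to logarithms (Section 6). To our knowledge, it does not identify an optimum.

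In this work, we ask: *which linear explanation is the most robust?* Our contributions are as follows.

- We find the optimal robustness constant over all linear, proportional and local methods. These may use values or gradients, negative weights, infinitely many queries, and a different rule at each input. We also find the optimum when locality is replaced by faithfulness.
- We prove that the uniform distribution on a ball is the unique optimal SmoothGrad distribution under any moment constraint. At equal variance, the Gaussian loses a factor of $1+\frac{3}{4d}+O(d^{-2})$.
- We show that spherical C-LIME attains the optimum in expectation with $d+2$ samples when $d\ge3$. The expectation of Gaussian C-LIME is instead SmoothGrad at a random noise level, whose law depends only on the sample size.
- We determine the optimum in every $\ell_p$ norm up to an absolute constant. For $p<2$, no version of SmoothGrad has the optimal order.

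## 2 Preliminaries

A *model* is a continuously differentiable $f:\mathbb R^d\to\mathbb R$ with finite Lipschitz constant $L(f)$. Until Section 5, distances are measured in the Euclidean norm $|\cdot|$. Let $\theta$ be uniform on the unit sphere, and set

$$\lambda_d=d\,\mathbb E|\theta_1|=\frac{2\,\Gamma(d/2+1)}{\sqrt\pi\,\Gamma((d+1)/2)} .$$

Then $\lambda_1=1$, $\lambda_2=4/\pi$ and $\lambda_3=3/2$. In general $\lambda_d\ge\sqrt{2d/\pi}$, and the ratio of the two sides tends to 1.

### 2.1 SmoothGrad and C-LIME

For a random perturbation $X$ with distribution $Q$, define

$$\mathrm{SG}^f_Q(x)=\mathbb E\,\nabla f(x+X),\qquad \text{C-LIME}^f_Q(x)=\operatorname{cov}(X)^{-1}\operatorname{cov}\big(X,f(x+X)\big).$$

The second expression is the slope of the least squares fit with an intercept, and requires an invertible covariance. A subscript $S$ denotes the empirical distribution of a sample $S$. We write $\mathrm{ball}(r)$ and $\mathrm{sph}(r)$ for the uniform distributions on the centered ball and sphere of radius $r$.

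### 2.2 Our Setting and Assumptions

An *explanation method* $\Phi$ assigns a map $\Phi f:\mathbb R^d\to\mathbb R^d$ to every model $f$.

**Definition 1.** The *robustness constant* $K(\Phi)\in[0,\infty]$ is the least $K$ such that
$$|\Phi f(x)-\Phi f(y)|\le K\,L(f)\,|x-y|\quad\text{for all }f,x,y.$$

**Definition 2.** A method $\Phi$ is

- *linear* if $f\mapsto\Phi f$ is linear;
- *proportional* if $\Phi f\equiv w$ whenever $f(x)=w\cdot x+b$;
- *$r$-local* if $\Phi f(x)$ depends only on the restriction of $f$ to the closed ball of radius $r$ around $x$;
- *$\epsilon$-faithful* if $\Phi f=\nabla(Af)$ for a linear operator $A$ with $\sup|Af-f|\le\epsilon L(f)$.

The first two properties are those of Agarwal et al., with the proportionality factor normalized to 1. SmoothGrad and C-LIME satisfy the first three whenever their perturbations have length at most $r$. So do weighted least squares surrogates and finite differences.

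## 3 Equivalence and Optimal Robustness

Section 3.1 recalls the constants of the Gaussian and of our candidate. Section 3.2 shows that the candidate is optimal.

### 3.1 Equivalence

The following facts are essentially known (see Section 6). Appendix A includes a proof.

**Proposition 1.**

(a) $\text{C-LIME}_{\mathrm{sph}(r)}=\mathrm{SG}_{\mathrm{ball}(r)}$. This method is linear, proportional, $r$-local and $\frac{rd}{d+1}$-faithful, and it has $K\le\lambda_d/r$.

(b) Let $Q$ be the law of $\sigma\sqrt T Z$, where $Z\sim\mathcal N(0,I)$ and $T$ is independent of $Z$ and bounded away from 0. Then $K(\mathrm{SG}_Q)=\sqrt{2/\pi}\;\mathbb E[T^{-1/2}]/\sigma$.

*Remark.* Taking $T=1$ gives the Gaussian constant $\sqrt{2/\pi}/\sigma$. Theorem 2 of Agarwal et al. states $1/(2\sigma)$, which is too small. Their proof identifies the $L^1$ distance between densities with the total variation distance. With the missing factor of 2 restored, it gives $1/\sigma$.

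### 3.2 Optimal Robustness

**Theorem 1.** Let $d\ge1$ and let $\Phi$ be a linear explanation method.

(a) If $\Phi$ is proportional and $r$-local, then $K(\Phi)\ge\lambda_d/r$.

(b) If $\Phi$ is $\epsilon$-faithful, then $K(\Phi)\ge\dfrac{d}{d+1}\cdot\dfrac{\lambda_d}{\epsilon}$.

The method of Proposition 1(a) attains both bounds.

*Proof sketch.* For each unit vector $u$, we construct a 1-Lipschitz function $F_u$ with $\partial_uF_u(x)=\operatorname{sign}(u\cdot x)\min(|x|,1)$. On the unit ball, the average of $u\,\partial_uF_u(x)$ over $u$ is the linear field $(\lambda_d/d)x$. Proportionality determines what $\Phi$ does to this field, and taking a trace gives (a). Part (b) uses a mixture of dilations of $F_u$. See Appendix A. ∎

Perturbations with unbounded support are not $r$-local, and their size is usually measured by a moment. The same distribution is optimal for every moment.

**Theorem 2.** Let $\alpha>0$, and let $X\sim Q$ satisfy $0<\mathbb E|X|^\alpha<\infty$. Then

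$$K(\mathrm{SG}_Q)\,\big(\mathbb E|X|^\alpha\big)^{1/\alpha}\ \ge\ \lambda_d\Big(\frac{d}{d+\alpha}\Big)^{1/\alpha}.$$

Equality holds if and only if $Q=\mathrm{ball}(r)$ for some $r$.

*Proof sketch.* We mix dilations of $F_u$ so that the averaged second derivative is an affine function of $|x|^\alpha$ inside the unit ball, and exceeds that function outside. The Lipschitz constraint has slack inside the ball. Perturbing the model there forces an optimal density to be affine, and then constant. See Appendix A. ∎

Among centered distributions with covariance $\sigma^2I$, the best constant is therefore $\lambda_d/(\sigma\sqrt{d+2})$. The Gaussian exceeds it by the factor $\sqrt{2(d+2)/\pi}/\lambda_d$. This is about 1.38 for $d=1$, about 1.25 for $d=2$, and $1+\frac3{4d}+O(d^{-2})$ in general. So the Gaussian is never optimal, but little can be gained over it in high dimension.

For SmoothGrad, the simpler functions $|u\cdot x|$ already give the right asymptotics in $d$. The functions $F_u$ give the exact constant and uniqueness, and they handle methods with negative weights.

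## 4 Convergence Analysis

We now consider C-LIME with $n$ independent perturbations. Because the empirical covariance is inverted, the expected output need not equal the large sample limit. For both distributions above, it has a closed form.

**Theorem 3.** Let $n\ge d+2$. The following hold for every model $f$ and input $x$.

(a) If $d\ge3$ and $S$ is drawn from $\mathrm{sph}(r)$, then $\mathbb E\,\text{C-LIME}^f_S(x)=\mathrm{SG}^f_{\mathrm{ball}(r)}(x)$.

(b) If $S$ is drawn from $\mathcal N(0,\Sigma)$ with $\Sigma$ invertible, then

$$\mathbb E\,\text{C-LIME}^f_S(x)=\mathbb E\;\mathrm{SG}^f_{\mathcal N(0,\,T_n\Sigma)}(x),\qquad T_n=\frac{1+(n-1)U^{2/(n-1)}}{n},$$

where $U$ is uniform on $[0,1]$.

*Proof sketch.* We condition on one perturbation and average its regression weight over the others. On the sphere, symmetry and proportionality determine the result. In the Gaussian case, the weight can be written using a Gaussian vector in $n-1$ dimensions, and we apply the divergence theorem there. See Appendix B. ∎

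The expectation of spherical C-LIME is thus exactly optimal at every such $n$. The expectation of Gaussian C-LIME is also a SmoothGrad explanation, but with less noise than was requested. By Proposition 1(b), its constant for $\Sigma=\sigma^2I$ is $\sqrt{2/\pi}\,\mathbb E[T_n^{-1/2}]/\sigma$.

One can also draw a single sample and reuse it for all models and inputs.

**Proposition 2.** There is an absolute constant $C$ such that the following holds for $\gamma,\delta\in(0,1)$. If $S$ consists of $n\ge C(d+\ln(1/\delta))/\gamma^2$ draws from $\mathrm{sph}(r)$, then with probability at least $1-\delta$,
$$K(\text{C-LIME}_S)\le(1+\gamma)\lambda_d/r.$$
In contrast, $K(\mathrm{SG}_S)=\infty$ for every finite $S$.

Agarwal et al. observed on trained networks that SmoothGrad becomes robust with fewer samples than C-LIME. In the worst case over models, the order is reversed.

## 5 Additional Norms

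We now measure inputs, locality and $L(f)$ in $\ell_p$. Explanations are measured in the dual norm $\ell_q$, where $1/p+1/q=1$. Let $\kappa_p(d)$ be the infimum of $K$ over linear, proportional, 1-local methods. Theorem 1 says that $\kappa_2(d)=\lambda_d$.

**Theorem 4.** Let $d\ge2$ and $1\le p\le\infty$.

(a) We have
$$\frac{1-1/d}{\sqrt e}\;d^{\min(1/2,\,1/q)}\ \le\ \kappa_p(d)\ \le\ d^{\min(1/2,\,1/q)}.$$
C-LIME achieves the upper bound, on the vertices of a cross-polytope for $p\le2$ and of a cube for $p\ge2$.

(b) These designs are exactly optimal for $p=1$, and for $p=\infty$ with $d$ even. In these cases $\kappa_1(d)=1$ and $\kappa_\infty(d)=\mathbb E|\varepsilon_1+\dots+\varepsilon_d|$, where the $\varepsilon_j$ are independent uniform signs.

(c) For $p<\infty$, every $Q$ supported in the unit $\ell_p$ ball has $K(\mathrm{SG}_Q)\ge d^{1/p}/2$.

The proof is in Appendix C. For $p<2$, C-LIME improves on every SmoothGrad of the same locality by a factor of at least $d^{2/p-1}/2$. The agreement between the best gradient based and perturbation based methods therefore depends on the norm.

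## 6 Related Work

**Analyses of explanations.** Han et al. (2022) and Tan et al. (2023) place the equivalence of Agarwal et al. (2021) in wider frameworks. Lin et al. (2023) prove robustness bounds for removal based attributions. Our question concerns the best constant that any linear method can have.

**Randomized smoothing.** The identity in Proposition 1(a) is classical in derivative-free optimization (Nemirovski and Yudin, 1983; Flaxman et al., 2005). The upper bound $\lambda_d/r$ appears in Yousefian et al. (2012). The Gaussian factor $\sqrt{2/\pi}$ appears in Salman et al. (2019). Duchi et al. (2012) analyze several particular distributions up to constant factors.

The closest lower bound is that of Kornowski and Shamir (2022). They show that black box smoothing with polynomially many queries cannot beat order $\sqrt d$ by more than logarithmic factors. Their methods may be nonlinear. Ours are linear but have no query budget, and our bound is exact. Some restriction is necessary, since the nonlinear regularization of Lasry and Lions (1986) has a dimension-free constant.

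**Projection constants.** The numbers $\lambda_d$ and $\mathbb E|\sum_j\varepsilon_j|$ are the projection constants of $\ell_2^d$ and $\ell_1^d$ (Grünbaum, 1960; Rutovitz, 1965). We borrow the trace argument and averaging by invariant means from Banach space theory. Appendix C also uses the complex Riesz product of Salem and Zygmund (1947). The classical trace argument may test against any bounded function. Here the test functions must be directional derivatives of 1-Lipschitz functions, and the new step is to meet this constraint without loss.

**Bias of least squares.** Dereziński et al. (2019) remove the finite sample bias of least squares by drawing dependent, volume-rescaled samples. Theorem 3 concerns independent samples. We have not seen the identity in part (b) elsewhere.

## 7 Future Work

We have not determined $\kappa_p(d)$ exactly for general $p$. In every case that we solved, it equals the projection constant of the dual space. It would be interesting to know whether the two are comparable for all norms. The exact optimum over convex models is also open, since our extremal functions are not convex for $d\ge2$.

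## Appendix A: Proofs of Section 3

We use three standard tools.

- A *mollifier* $\eta$ is a smooth, even, compactly supported probability density. If $f$ is 1-Lipschitz, then so is $f*\eta$, and all derivatives of $f*\eta$ of positive order are bounded.
- The dilation $f\mapsto sf(\cdot/s)$ preserves $L(f)$. Conjugating a method by it multiplies lengths by $s$ and divides $K$ by $s$. We may therefore normalize $r$, $\epsilon$ or a moment.
- Since $\mathbb R^d$ is abelian, it has an *invariant mean* $\mathsf M$. This is a positive, translation invariant linear functional on all bounded functions on $\mathbb R^d$, with $\mathsf M1=1$. We apply it coordinatewise to vector valued functions.

If $f$ is smooth and 1-Lipschitz with bounded Hessian, differentiating $u\cdot\mathrm{SG}_Q^f$ at 0 along a unit vector $u$ gives

$$\mathbb E\,\partial_u^2f(X)\le K(\mathrm{SG}_Q).\tag{1}$$

Apply (1) to mollifications of $|u\cdot x-t|$. If $u\cdot X$ has a density $g$ that is continuous at $t$, we obtain

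$$K(\mathrm{SG}_Q)\ge 2g(t).\tag{2}$$

### A.1 Equivalence

*Proof of Proposition 1.* (a) Since $\operatorname{cov}(r\theta)=r^2I/d$, the divergence theorem gives

$$\text{C-LIME}^f_{\mathrm{sph}(r)}(x)=\frac dr\,\mathbb E[\theta f(x+r\theta)]=\mathrm{SG}^f_{\mathrm{ball}(r)}(x).\tag{3}$$

When $x$ moves to $y$, the inner product of the middle term with a unit vector $v$ changes by at most $\frac dr\mathbb E|v\cdot\theta|\,L(f)|x-y|$. Hence $K\le\lambda_d/r$. For faithfulness, let $A$ average over the ball and note that $\mathbb E|X|=rd/(d+1)$. The other properties are immediate.

(b) By Stein's lemma, $\mathrm{SG}^f_Q(x)$ is the average over $T$ of $\mathbb E[Zf(x+\sigma\sqrt TZ)\mid T]/(\sigma\sqrt T)$. The argument in (a), with $\mathbb E|Z_1|=\sqrt{2/\pi}$, gives the upper bound. Inequality (2) at $t=0$ gives the matching lower bound. ∎

### A.2 The Extremal Functions

For a unit vector $u$, write $x=tu+y$ with $y\perp u$, and define

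$$F_u(x)=|t|+\int_{|t|}^\infty\Big(1-\sqrt{\tau^2+|y|^2}\Big)_+\,d\tau .$$

Let $\mathbb E_u$ denote the average over a uniform unit vector $u$.

**Lemma 1.** Each $F_u$ is 1-Lipschitz. For each $\rho<1$ there is $c_\rho>0$, independent of $u$, such that $|\nabla F_u|\le1-c_\rho$ almost everywhere on $\{|x|\le\rho\}$. Moreover, for $x\neq0$,

$$\mathbb E_u[u\,\partial_uF_u(x)]=\frac{\lambda_d}{d}\min(|x|,1)\frac{x}{|x|}.\tag{4}$$

*Proof.* The function $F_u$ is locally Lipschitz. For $t\ne0$,
$$\partial_uF_u=\operatorname{sign}(t)\big(1-(1-|x|)_+\big)=\operatorname{sign}(t)\min(|x|,1).$$
Since $\mathbb E_u[u\operatorname{sign}(u\cdot x)]=\mathbb E|\theta_1|\,x/|x|$, this proves (4).

Outside the unit ball, $F_u=|t|$. Inside it, put $b=\sqrt{1-|y|^2}>|t|$. Then

$$|\nabla_yF_u|=\int_{|t|}^b\frac{|y|}{\sqrt{\tau^2+|y|^2}}\,d\tau\ \le\ b-|t|\ \le\ \sqrt{b^2-t^2}=\sqrt{1-|x|^2}.$$

Therefore $|\nabla F_u|^2\le|x|^2+(1-|x|^2)=1$.

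Suppose now that $|x|\le\rho$. On the upper half of the interval of integration, $\tau^2\ge b^2/4\ge(1-\rho^2)/4$. The integrand is at most $\sqrt{1-\tau^2}$, because $\tau^2+|y|^2\le1$. So the first inequality above improves by a factor below 1 that depends only on $\rho$. Since $1-|x|^2\ge1-\rho^2$, the strict bound follows. ∎

For $\alpha>0$, define the mixture
$$G_u(x)=\int_0^1 sF_u(x/s)\,(\alpha+1)s^\alpha\,ds.$$
It is nonnegative and 1-Lipschitz. The mixing measure gives positive mass to every neighborhood of $s=1$. Hence $|\nabla G_u|$ is also bounded away from 1 on compact subsets of the open unit ball, uniformly in $u$.

**Lemma 2.** For every mollifier $\eta$, we have $\mathbb E_u\,\partial_u^2(G_u*\eta)=H*\eta$, where

$$H(x)=\lambda_d\cdot\begin{cases}\dfrac{\alpha+1}{\alpha}-\dfrac{d+\alpha}{d\alpha}|x|^\alpha,&|x|\le1,\\[2mm] \dfrac{d-1}{d\,|x|},&|x|\ge1.\end{cases}$$

The function $H$ is bounded and continuous. For $|x|>1$, the second expression is strictly larger than the first.

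*Proof.* Put $\rho=|x|$. By (4), $\mathbb E_u[u\,\partial_uG_u(x)]=\frac{\lambda_d}{d}\psi(\rho)\,x/\rho$, where

$$\psi(\rho)=\int_0^1\min(\rho/s,1)(\alpha+1)s^\alpha\,ds .$$

This equals $((\alpha+1)\rho-\rho^{\alpha+1})/\alpha$ for $\rho\le1$, and 1 for $\rho\ge1$. The averaged field is Lipschitz, with divergence $\frac{\lambda_d}{d}\big(\psi'+(d-1)\psi/\rho\big)=H$. Since $\partial_u^2g=\operatorname{div}(u\,\partial_ug)$ for smooth $g$, the identity follows.

Both expressions in braces equal $(d-1)/d$ at $\rho=1$. The derivative of the second minus the first is $\big((d+\alpha)\rho^{\alpha-1}-(d-1)\rho^{-2}\big)/d$, which is positive for $\rho\ge1$. ∎

### A.3 Optimality among Linear Methods

We state the next lemma for any norm $\|\cdot\|$, with closed unit ball $B$. Explanations are measured in the dual norm $\|\cdot\|_*$.

**Lemma 3.** Let $v$ be a random vector in a compact subset of $\{\|v\|=1\}$. Let $f_v:\mathbb R^d\to\mathbb R$ be 1-Lipschitz and jointly continuous in $(v,x)$. Suppose that $\mathbb E[v\,\partial_vf_v(x)]=cx$ for almost every $x\in B$. Then every linear, proportional, 1-local $\Phi$ has $K(\Phi)\ge cd$.

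*Proof.* Assume that $K=K(\Phi)$ is finite.

*Step 1: boundedness.* Fix a smooth $\chi$ that equals 1 on $B$ and is supported in $2B$. For a model $f$ and a point $a$, let $g=\chi(\cdot-a)\,(f-f(a))$. Then $\Phi f(a)=\Phi g(a)$, and $\Phi g(a')=0$ whenever $\|a'-a\|=4$. Hence

$$\|\Phi f(a)\|_*\le4K\,L(g)\le C\sup_{a+2B}|\nabla f|,$$

with $C$ independent of $f$ and $a$.

*Step 2: averaging over translations.* By Step 1 we may define
$$\Lambda f=\mathsf M_a\big[\Phi(f(\cdot-a))(a)\big]\in\mathbb R^d.$$
The map $\Lambda$ is linear, depends only on $f|_B$, and returns the slope of an affine function. It satisfies $\|\Lambda f\|_*\le C\sup_{2B}|\nabla f|$.

Invariance of $\mathsf M$ gives $\Lambda(f(\cdot+h))=\mathsf M_a[\Phi(f(\cdot-a))(a+h)]$. Therefore
$$\|\Lambda(f(\cdot+h))-\Lambda f\|_*\le K\,L(f)\|h\|.$$
If $f$ is a mollified 1-Lipschitz function, its difference quotients converge in $C^1(2B)$. So for $\|v\|=1$,

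$$v\cdot\Lambda(\partial_vf)\le K.\tag{5}$$

*Step 3: taking the trace.* Fix $s>1$ and a mollifier $\eta$ supported in $(s-1)B$. Put $g_v=(sf_v(\cdot/s))*\eta$. Because $\eta$ is even, $\mathbb E[v\,\partial_vg_v(x)]=cx/s$ on $B$. The map $v\mapsto\partial_vg_v$ is continuous into $C^1(2B)$, so $\Lambda$ commutes with the expectation. By (5),

$$K\ge\mathbb E\big[v\cdot\Lambda(\partial_vg_v)\big]=\sum_{i=1}^d\Lambda_i\big(\mathbb E[v_i\,\partial_vg_v]\big)=\sum_{i=1}^d\Lambda_i(cx_i/s)=\frac{cd}{s}.$$

Let $s\downarrow1$. ∎

*Proof of Theorem 1.* (a) Normalize $r=1$. By Lemma 1, Lemma 3 applies to the family $F_u$ with $c=\lambda_d/d$.

(b) Normalize $\epsilon=d/(d+1)$ and assume that $K=K(\Phi)$ is finite. We must show that $K\ge\lambda_d$.

Define the scalar functional $\Lambda f=\mathsf M_a[A(f(\cdot-a))(a)]$. By faithfulness it is well defined, and $|\Lambda f-f(0)|\le\epsilon L(f)$. The gradient of $Af$ is $KL(f)$-Lipschitz, so invariance of $\mathsf M$ gives

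$$\Lambda\big(f(\cdot+h)+f(\cdot-h)-2f\big)\le K\,L(f)\,|h|^2 .$$

By the Hahn–Banach and Riesz theorems, there is an $\mathbb R^d$-valued measure $\mu$ of total variation at most $\epsilon$ such that $\Lambda\varphi=\varphi(0)+\int\nabla\varphi\cdot d\mu$ for all $\varphi\in C_c^\infty$. Take $h=tu$, divide by $t^2$ and let $t\to0$. Every 1-Lipschitz $\varphi\in C_c^\infty$ then satisfies

$$\partial_u^2\varphi(0)+\int\nabla\partial_u^2\varphi\cdot d\mu\le K.\tag{6}$$

Take $\alpha=1$ and apply (6) to $\varphi_R=\min\big(G_u,(R-|x|)_+\big)*\eta$. As $R\to\infty$, these functions agree with $G_u*\eta$ on balls that exhaust $\mathbb R^d$, and their third derivatives are uniformly bounded. By dominated convergence, (6) holds for $G_u*\eta$. Averaging over $u$ and using Lemma 2,

$$K\ge(H*\eta)(0)-\epsilon\,L(H).$$

For $\alpha=1$, we have $H(0)=2\lambda_d$ and $L(H)=\lambda_d(d+1)/d$. Shrinking the support of $\eta$ gives $K\ge2\lambda_d-\lambda_d=\lambda_d$.

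Proposition 1(a) shows that both bounds are attained. ∎

### A.4 The Optimal Distribution

*Proof of Theorem 2.* Normalize $\mathbb E|X|^\alpha=d/(d+\alpha)$, which is the value for $\mathrm{ball}(1)$. Write $K=K(\mathrm{SG}_Q)$. By Lemma 2,

$$\mathbb E\,H(X)\ge\lambda_d\Big(\frac{\alpha+1}{\alpha}-\frac1\alpha\Big)=\lambda_d,\tag{7}$$

with equality only if $|X|\le1$ almost surely.

Let $\varphi$ be smooth with compact support in the open unit ball. There is $c>0$ such that $G_u\pm c\varphi$ is 1-Lipschitz for every $u$. Apply (1) to $(G_u\pm c\varphi)*\eta$, choosing the better sign for each $u$. Average over $u$ and shrink the support of $\eta$. This gives

$$K\ge\mathbb E\,H(X)+c\,\mathbb E_u\big|\mathbb E\,\partial_u^2\varphi(X)\big|.\tag{8}$$

Together with (7), this proves $K\ge\lambda_d$. By Proposition 1(a), the ball gives equality.

Conversely, suppose that $K=\lambda_d$. By (7) and (8), $Q$ is supported in the closed unit ball, and $\mathbb E\,\partial_u^2\varphi(X)=0$ for all $u$ and all such $\varphi$. By polarization, all second distributional derivatives of $Q$ vanish in the open ball. So $Q$ has an affine density there.

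Next we show that $Q$ has no mass on the unit sphere. Given $N$, take a smooth convex $g$ that vanishes on $[0,1/2]$, is affine on $[2,\infty)$, and has $0\le g'\le1$ and $g''(1)=N$. Sum (1) over the coordinate directions for the convex function $f(x)=g(|x|)$. This gives
$$dK\ge\mathbb E\,\Delta f(X)\ge N\,\mathbb P(|X|=1).$$
Since $N$ is arbitrary, $\mathbb P(|X|=1)=0$.

Thus $Q$ has density $1+a\cdot x$ with respect to $\mathrm{ball}(1)$, for some vector $a$. If $a\ne0$, take $u=a/|a|$. The density of $u\cdot X$ on $(-1,1)$ is
$$\frac{\lambda_d}{2}\,(1+|a|t)\,(1-t^2)^{(d-1)/2}.$$
It exceeds $\lambda_d/2$ for small $t>0$, which contradicts (2). Hence $a=0$. ∎

## Appendix B: Proofs of Section 4

For perturbations $X_1,\dots,X_n$ with mean $\bar X$, let $V=\sum_i(X_i-\bar X)(X_i-\bar X)^\top$. Then

$$\text{C-LIME}^f_S(x)=\sum_{i=1}^n w_i\,f(x+X_i),\qquad w_i=V^{-1}(X_i-\bar X).\tag{9}$$

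Since $\sum_iw_iw_i^\top=V^{-1}$, we have $|w_i|\le\|V^{-1}\|^{1/2}$.

### B.1 Expected Explanations

*Proof of Theorem 3.* (a) Normalize $r=1$. We first check integrability. If $\|V^{-1}\|^{1/2}\ge1/t$ with $t<1$, then there are a unit vector $v$ and $b\in[-1,1]$ with $|v\cdot X_i-b|\le t$ for all $i$. The pairs $(v,b)$ have a $t$-net of size $O(t^{-d})$. For $d\ge3$, the variable $v\cdot X_i$ has a bounded density. A union bound shows that the event has probability $O(t^{n-d})$. As $n-d\ge2$, each $w_i$ is integrable.

Let $a(\theta)=\mathbb E[w_1\mid X_1=\theta]$. For every orthogonal matrix $O$, we have $a(O\theta)=Oa(\theta)$. The matrices that fix $\theta$ have no other common fixed direction, so $a(\theta)=c\theta$ for a constant $c$. By exchangeability, the expectation of (9) is $nc\,\mathbb E[\theta f(x+\theta)]$. Least squares recovers linear functions exactly, so $nc=d$. Now apply (3).

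(b) Replacing $f$ by $f(x+\Sigma^{1/2}\,\cdot)$, we may assume that $x=0$ and $\Sigma=I$. Put $m=n-1$. Each diagonal entry of $V^{-1}$ has the law of $1/\chi^2_{n-d}$, so $\|V^{-1}\|^{1/2}\in L^{3/2}$. Since $f$ grows at most linearly, every term of (9) is integrable.

Choose an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^n$ whose first vector is a positive multiple of $e_1-\mathbf 1/n$. Expanding the sample in this basis gives

$$X_1=\bar X+\sqrt{m/n}\;v,\qquad V=vv^\top+W .$$

Here $\bar X\sim\mathcal N(0,I/n)$, $v\sim\mathcal N(0,I)$, and $W$ is a standard Wishart matrix with $m-1\ge d$ degrees of freedom. The three are independent.

By the Sherman–Morrison formula, $V^{-1}v=W^{-1}v/(1+v^\top W^{-1}v)$. Given $v$, the mean of this vector is parallel to $v$, by orthogonal invariance of $W$. Also, given $v$, the variable $\xi=|v|^2/(v^\top W^{-1}v)$ has law $\chi^2_{m-d}$. Taking the inner product with $v$ yields

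$$\mathbb E[V^{-1}v\mid v]=v\;\mathbb E\Big[\frac1{\xi+|v|^2}\,\Big|\,v\Big].$$

Extend $v$ by $m-d$ new coordinates to a vector $Y\sim\mathcal N(0,I_m)$. Then $(v,\xi+|v|^2)$ has the same law as $(v,|Y|^2)$. Define $h(Y)=\mathbb E_{\bar X}f(\bar X+\sqrt{m/n}\,v)$, which depends only on the first $d$ coordinates of $Y$. By exchangeability, the expectation of (9) consists of the first $d$ coordinates of

$$\sqrt{nm}\;\mathbb E\Big[\frac{Y}{|Y|^2}\,h(Y)\Big]=\frac{\sqrt{nm}}{m}\;\mathbb E\big[\nabla h(U^{1/m}Y)\big].$$

This equality is (3) in dimension $m$, applied conditionally on $|Y|$. Differentiating $h$ produces a factor $\sqrt{m/n}$, which cancels the prefactor. The result is
$$\mathbb E\,\nabla f\big(\bar X+\sqrt{m/n}\;U^{1/m}v\big).$$
Given $U$, the argument has law $\mathcal N(0,T_nI)$. ∎

### B.2 A Fixed Sample

*Proof of Proposition 2.* Let $z_i=\sqrt d\,X_i/r$, with empirical mean $\bar z$ and empirical covariance $\widehat\Sigma$. By (9),

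$$K(\text{C-LIME}_S)\le\max_{|v|=1}\sum_i|v\cdot w_i|\le\frac{\sqrt d}{r}\,\|\widehat\Sigma^{-1}\|\Big(\max_{|v|=1}\frac1n\sum_i|v\cdot z_i|+|\bar z|\Big).$$

The $z_i$ are isotropic and sub-Gaussian with an absolute constant, and $\mathbb E|v\cdot z_i|=\lambda_d/\sqrt d$ for unit $v$. Let $t=C'\sqrt{(d+\ln(1/\delta))/n}$ for a large absolute constant $C'$. For $C$ large enough, $t\le\gamma/10$. With probability at least $1-\delta$,

$$\Big\|\frac1n\sum_iz_iz_i^\top-I\Big\|\le t,\qquad|\bar z|\le t,\qquad\max_{|v|=1}\frac1n\sum_i|v\cdot z_i|\le\frac{\lambda_d}{\sqrt d}+t.$$

The first inequality is the sub-Gaussian covariance bound (Vershynin, 2018, Theorem 4.6.1). The other two follow from Dudley's tail bound (Theorem 8.1.6 there). Indeed, both centered processes, indexed by the unit ball, have increments of sub-Gaussian norm $O(|v-v'|/\sqrt n)$.

On this event $\|\widehat\Sigma^{-1}\|\le(1-t-t^2)^{-1}$. Since $\lambda_d/\sqrt d\ge\sqrt{2/\pi}$ and $t\le\gamma/10$, the bound on $K$ follows.

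For SmoothGrad, choose a smooth 1-Lipschitz $f$ supported in a small neighborhood of one sample point, with $\partial_1^2f$ arbitrarily large at that point. Then (1) gives $K(\mathrm{SG}_S)=\infty$. ∎

## Appendix C: Proofs of Section 5

*Proof of Theorem 4.* Let $\varepsilon$ be uniform on $\{\pm1\}^d$, and write $m_k=\mathbb E|\varepsilon_1+\dots+\varepsilon_k|$.

**Upper bounds.** On the design $\{\pm e_j\}$, C-LIME returns the differences $(f(x+e_j)-f(x-e_j))/2$. Each is $L(f)$-Lipschitz in $x$, so $K\le d^{1/q}$.

On the design $s\varepsilon$ with $s=d^{-1/p}$, C-LIME returns $\mathbb E[\varepsilon f(x+s\varepsilon)]/s$. Hence
$$K\le\frac1s\max_{\|v\|_p\le1}\mathbb E|v\cdot\varepsilon|.$$
For $p\ge2$ this is at most $\sqrt d$, because $\mathbb E|v\cdot\varepsilon|\le|v|\le d^{1/2-1/p}$. For $p=\infty$, the maximum occurs at a vertex by convexity, and equals $m_d$.

**Lower bound in (a).** We apply Lemma 3 to finite families. It suffices to define the functions on the unit ball, since a 1-Lipschitz function there has a 1-Lipschitz extension to $\mathbb R^d$.

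Let $R=d^{\max(0,\,1/2-1/p)}$ be the Euclidean radius of the unit $\ell_p$ ball. For $v=d^{-1/p}\varepsilon$, set

$$f_v(x)=-\frac{R}{\sqrt e\,d^{1/q}}\operatorname{Re}\prod_{k}\Big(1+\frac{\mathrm i\,\varepsilon_kx_k}{R}\Big).$$

Then

$$\partial_jf_v(x)=\frac{\varepsilon_j}{\sqrt e\,d^{1/q}}\operatorname{Im}\prod_{k\ne j}\Big(1+\frac{\mathrm i\,\varepsilon_kx_k}{R}\Big).$$

On the unit ball, each product has modulus at most $e^{|x|^2/(2R^2)}\le\sqrt e$. So $\|\nabla f_v\|_q\le1$ there. Expanding the product shows that $\mathbb E[\varepsilon_l\operatorname{Im}\prod_{k\ne j}(1+\mathrm i\varepsilon_kx_k/R)]$ equals $x_l/R$ for $l\ne j$, and 0 for $l=j$. Therefore

$$\mathbb E[v\,\partial_vf_v(x)]=\frac{(d-1)\,d^{-2/p-1/q}}{\sqrt e\,R}\;x .$$

Lemma 3 gives $\kappa_p(d)\ge(1-1/d)\,d^{1/q}/(\sqrt eR)$. Finally, $d^{1/q}/R=d^{\min(1/2,\,1/q)}$.

**Lower bounds in (b).** For $p=1$, take $v=e_j$ with $j$ uniform, and $f_v(x)=x_j^2/2$. Then $\mathbb E[v\,\partial_vf_v(x)]=x/d$, so $\kappa_1(d)\ge1$.

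For $p=\infty$, take $v=\varepsilon$. For $x\in[-1,1]^d$, let $\xi_1,\dots,\xi_d$ be independent signs with means $x_1,\dots,x_d$, and set
$$f_v(x)=\frac1d\,\mathbb E_\xi\Big|\sum_kv_k\xi_k\Big|.$$
With the convention $\operatorname{sign}0=0$,
$$\partial_jf_v(x)=\frac{v_j}{d}\,\mathbb E_\xi\operatorname{sign}\Big(\sum_{k\ne j}v_k\xi_k\Big),$$
so $\|\nabla f_v\|_1\le1$.

The products $v_k\xi_k$ are independent uniform signs, independent of $\xi$. Hence $\mathbb E[v_l\operatorname{sign}(\sum_{k\ne j}v_k\xi_k)]$ equals $x_l\,m_{d-1}/(d-1)$ for $l\ne j$, and 0 for $l=j$. It follows that $\mathbb E[v\,\partial_vf_v(x)]=m_{d-1}x/d$, and Lemma 3 gives $\kappa_\infty(d)\ge m_{d-1}$. When $d$ is even, a sum of $d-1$ signs is never zero, so $m_d=m_{d-1}$.

**Part (c).** Some coordinate $j$ of $X\sim Q$ has $\mathbb E|X_j|^p\le1/d$. Restrict to models that depend only on $x_j$. Theorem 2 in dimension 1, with $\alpha=p$, gives
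$$K(\mathrm{SG}_Q)\ge(1+p)^{-1/p}d^{1/p}\ge d^{1/p}/2.\qquad∎$$
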